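\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

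\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Liouville criterion for stable selection in non-unique convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
In non-unique convex empirical risk minimization (ERM), an unstable output may be due to the problem or to the solver. We determine exactly how much instability no solver can remove. Let $W$ be any bounded closed convex hypothesis set in a Banach space. The smallest worst-case jump of a selection of near-minimizers, under vanishing perturbations of the loss, equals a selection-free invariant $\Lambda(W)$: the largest mean step of an almost harmonic $W$-valued function on a finite reversible Markov chain. The same number governs exact selections from Hausdorff-stable solution sets. The optimum is always attained by regularizing with one monotone operator, but in general by no penalty. In the supremum norm, $\Lambda=0$ for the convex hull of every bounded o-minimal class, such as the neural networks of a fixed architecture. Finite VC dimension is not enough: for one VC class, every solver has a jump equal to the diameter.
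\end{abstract}

\section{Introduction}

A convex empirical risk $\Lcal_{\Dcal}$ often has many minimizers or near-minimizers, and a learning algorithm returns one of them. When a small perturbation of the loss moves the output far, one would like to know whether a better algorithm exists. Bounja, Laayouni and Sakat \citep{BLS} proposed to separate the instability that belongs to the ERM problem from the instability created by a selection rule. In a Hilbert space, they gave sufficient conditions for stability of the solution set, and obtained stable outputs from strongly convex penalties. They also stressed that the behavior of one selection says little about the problem. This raises a basic question: how much instability survives \emph{every} choice of solver, and what mechanism removes the rest? For bounded sets in a Hilbert norm, the ridge penalty removes all of it. Predictors, however, are often compared in the supremum norm over inputs, which controls uniform stability \citep{BE}, and there all penalties can fail. We answer the question for every bounded convex hypothesis set and every norm.

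The difficulty lies in choosing a point. On a bounded domain, the set of $\varepsilon$-minimizers of a convex loss is a Lipschitz function of the loss \citep{AW}. A point can be chosen from a convex set in a Lipschitz way in finite dimension, but not in infinite dimension \citep{PY,BL}. Under uniform convexity, metric projections give uniformly continuous choices on bounded sets \citep{Penot}. The convex sets that carry a bounded uniformly convex function are exactly the super weakly compact ones; see \citep{LR} for this local form of the James--Enflo theory. In online learning, such penalties are essentially universal \citep{SST}. In statistical learning, replace-one stability characterizes learnability \citep{SSSS}, but the algorithm may subsample, which gives no protection when all the data move slightly. Recent risk bounds under quadratic growth avoid the choice of a minimizer altogether \citep{NN}. We know of no earlier necessary and sufficient condition for a hypothesis set to admit a selection that is stable under arbitrary small perturbations of the loss.

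Our results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt,topsep=2pt]
\item \emph{An exact formula for intrinsic instability.} The least jump of any selection on $W$ equals the Liouville defect $\Lambda(W)$, whose definition mentions neither losses nor solvers (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\item \emph{A universal stabilization mechanism.} Regularization by a single bounded monotone operator attains this value. In particular, if any stable solver exists, then $W$ carries a uniformly monotone operator (Corollary~\ref{cor:equiv}).
\item \emph{Separation of the possible regimes.} In the supremum norm, the convex hull of every bounded o-minimal class admits a stable selection (Theorem~\ref{thm:tame}). No penalty provides one once the class contains thresholds (Proposition~\ref{prop:penalty}). The convex hull of a VC class may admit none at all (Proposition~\ref{prop:vc}).
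\end{enumerate}

Several ingredients are classical. Regularization by monotone operators goes back to Browder \citep{Browder}, and we use the weak form of variational inequalities due to Minty and to Debrunner and Flor \citep{Minty,DF}. That convex duality for pairwise constraints produces reversible Markov chains is an idea from Ball's work on Lipschitz extension \citep{Ball}. Ball's nontrivial Markov type was recently shown to force superreflexivity \citep{OpenAI}; by (iii), the condition $\Lambda(W)=0$ is strictly weaker than super weak compactness. The main new step is in Theorem~\ref{thm:lower}. It uses martingale convergence to turn an arbitrary almost harmonic function into a tree of losses on which every solver fails.

\section{Variational setting}

Let $X$ be a real Banach space with closed unit ball $B_X$. The hypothesis set $W$ is nonempty, bounded, closed and convex, and after scaling we assume $W\subset B_X$. We write $\iota_K$ for the function equal to $0$ on $K$ and to $+\infty$ elsewhere.

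\begin{definition}[Admissible loss]
A loss $\Lcal:W\to\R\cup\{+\infty\}$ is \emph{admissible} if it is proper and convex and its sublevel sets are weakly compact. The distance between two losses is
\[
d(\Lcal,\Lcal'):=\inf\{\delta\ge0:\ \Lcal\le\Lcal'+\delta,\ \Lcal'\le\Lcal+\delta\}.
\]
\end{definition}

Admissible losses attain their minimum. If $X$ is reflexive, they are just the proper convex lower semicontinuous losses on $W$, as in \citep{BLS}. In any $X$ they include the continuous convex losses on polytopes contained in $W$.

\begin{definition}[Selections and their jumps]
A \emph{selection} assigns to each admissible $\Lcal$ a point $A(\Lcal)\in W$ with $\Lcal(A(\Lcal))\le\min\Lcal+1$. Its modulus and its jump are
\[
\omega_A(\delta):=\sup_{d(\Lcal,\Lcal')\le\delta}\|A(\Lcal)-A(\Lcal')\|,
\qquad \jump(A):=\lim_{\delta\downarrow0}\omega_A(\delta).
\]
It is \emph{stable} if $\jump(A)=0$. It is \emph{penalized} if there is a function $\Rcal:W\to\R$, not necessarily convex, with $A(\Lcal)\in\argmin(\Lcal+\Rcal)$ for all admissible $\Lcal$.
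\end{definition}

The tolerance $1$ is a normalization. The rule $\Lcal\mapsto A(\Lcal/\varepsilon)$ returns $\varepsilon$-minimizers and has the same jump.

\begin{definition}[Selectors]
Let $\Kcal(W)$ be the family of nonempty weakly compact convex subsets of $W$, with the Hausdorff distance $d_H$. A \emph{selector} is a map $s:\Kcal(W)\to W$ with $s(K)\in K$. Its jump is defined as above, with $d_H$ in place of $d$.
\end{definition}

A selector turns a solution correspondence $\Dcal\mapsto\argmin\Lcal_{\Dcal}$ into an exact ERM algorithm. Its jump measures what is lost in passing from set-level stability to output-level stability.

By a \emph{chain} we mean a stationary reversible Markov chain $(Z_n)_{n\in\mathbb Z}$ on a finite set $V$, with transition operator $P$. For $h:V\to X$ put
\[
\step(h):=\E\|h(Z_1)-h(Z_0)\|,\qquad \drift(h):=\E\|Ph(Z_0)-h(Z_0)\|.
\]
By stationarity and Jensen's inequality,
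\begin{equation}\label{eq:drift}
\E\|P^nh(Z_0)-h(Z_0)\|\le n\drift(h).
\end{equation}

\begin{definition}[Liouville defect]
The \emph{Liouville defect} of $W$ is
\[
\Lambda(W):=\lim_{\kappa\downarrow0}\ \sup\{\step(h):\ \drift(h)\le\kappa\},
\]
where the supremum runs over all chains and all maps $h:V\to W$.
\end{definition}

Thus $\Lambda(W)=0$ says that almost harmonic functions with values in $W$ are almost constant along a typical step, uniformly over all chains.

\begin{remark}
In a Hilbert space, $\E\|h(Z_1)-h(Z_0)\|^2=2\E\ip{h(Z_0)-Ph(Z_0)}{h(Z_0)}\le2\drift(h)$. Hence $\Lambda(W)=0$, in agreement with the stability of the ridge penalty.
\end{remark}

A sequence of pairs (chain, map $h$), indexed by $k\in\mathbb N$, is \emph{asymptotically harmonic} if the drifts tend to $0$. There is always such a sequence, with values in $W$, whose steps tend to $\Lambda(W)$. We suppress the index $k$ and write $\Lim$ for the limit in $k$ along a fixed free ultrafilter.

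\section{Failure modes of penalties and of arbitrary selections}

We begin with the limits of penalization. A \emph{$\theta$-separated tree} of height $n$ is a family of points indexed by the binary tree of height $n$, in which each internal point is the midpoint of its two children and these are at distance at least $\theta$. By \citep[Proposition~2.1]{LR}, the following are equivalent: $W$ is super weakly compact; for no $\theta>0$ does $W$ contain $\theta$-separated trees of all heights; the square of some equivalent norm is uniformly convex on $W$. The next proof adapts the usual link between stability and regret \citep{KV,SST}.

\begin{proposition}[Limits of penalization]\label{prop:penalty}
If $W$ contains $\theta$-separated trees of all heights, then every penalized selection has $\jump(A)\ge\theta/4$. A stable penalized selection exists if and only if $W$ is super weakly compact.
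\end{proposition}

\begin{proof}
Let $\Pi$ be the convex hull of a $\theta$-separated tree of height $n$. For $G\in X^*$ put $a(G):=A(G+\iota_\Pi)$ and $\phi(G):=\min_\Pi(G+\Rcal)$. A uniformly random branch $f_0,\dots,f_n$ satisfies $f_j-f_{j-1}=\epsilon_ju_j$, where the $\epsilon_j$ are independent signs, $u_j$ depends only on the earlier signs, and $\|u_j\|\ge\theta/2$. Let $e_j\in B_{X^*}$ be a norming functional for $u_j$, depending only on $u_j$, and set $G_j:=-\delta\sum_{i\le j}\epsilon_ie_i$. Then $\E G_n=0$ and $\E G_n(f_n)\le-\delta n\theta/2$.

We have $\phi(G_j)\ge\phi(G_{j-1})-\delta\epsilon_je_j(a(G_j))$ and $\E\,\epsilon_je_j(a(G_{j-1}))=0$. Hence
\[
\E\phi(G_n)\ge\phi(0)-n\delta\,\omega_A(\delta).
\]
With $z:=a(G_n/2)$, the tolerance of $A$ gives
\[
\phi(G_n)\le\phi(G_n/2)+\tfrac12G_n(z)\le\phi(0)+\tfrac12G_n(a(0))+\tfrac12G_n(f_n)+1 .
\]
Taking expectations, $\omega_A(\delta)\ge\theta/4-1/(n\delta)$. Now let $n\to\infty$.

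If $W$ is super weakly compact, take a continuous uniformly convex $\Rcal:W\to[0,1]$. Minimizers $f,f'$ of $\Lcal+\Rcal$ and $\Lcal'+\Rcal$ exist by weak compactness. Comparing each with their midpoint gives $\Rcal(f)+\Rcal(f')-2\Rcal(\frac{f+f'}2)\le d(\Lcal,\Lcal')$. So this selection is stable.
\end{proof}

Say that a class of functions \emph{contains thresholds} if, for every $N$, it has members $f_1,\dots,f_N$ with $f_j(x_i)=\one_{\{j\le i\}}$ for some inputs $x_1,\dots,x_N$. The averages of the $f_j$ over dyadic blocks then form $1$-separated trees in the supremum norm. So no penalty stabilizes the convex hull of such a class.

To defeat all solvers we need a different obstruction. It rests on the following observation: a functional attached to one step of a chain can hardly tell apart the values of $h$ far along the trajectory.

\begin{lemma}[Convergence along long paths]\label{lem:paths}
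Consider an asymptotically harmonic sequence with values in $B_X$, and for each of its terms a map $\sigma:V\times V\to B_{X^*}$. Put $M_n:=\ip{\sigma(Z_0,Z_1)}{h(Z_n)}$.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item $\displaystyle\lim_{m\to\infty}\ \sup_{n\ge m}\ \Lim\E|M_n-M_m|=0$.
\item If $\sigma(v,u)=-\sigma(u,v)$, then $\Lim\E(M_m-M_{1-m})=\Lim\E(M_1-M_0)$ for all $m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n\ge m\ge1$. Then $\E[M_n\mid Z_0,\dots,Z_m]=\ip{\sigma(Z_0,Z_1)}{P^{n-m}h(Z_m)}$, which by \eqref{eq:drift} is within $(n-m)\drift(h)$ of $M_m$ in $L^1$. Since $|M_m|\le1$, we get $\Lim\E M_n=\Lim\E M_m$ and $\Lim\E M_nM_m=\Lim\E M_m^2=:a_m$. Therefore
\[
\Lim\E(M_n-M_m)^2=a_n-a_m .
\]
So $(a_m)$ is nondecreasing and bounded, and (i) follows. For (ii), the reflection $n\mapsto1-n$ preserves the law of the chain. Thus $\E M_{1-m}=-\E M_m$, and both sides equal $2\Lim\E M_1$.
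\end{proof}

\begin{theorem}[Instability that no selection removes]\label{thm:lower}
Every selection on $W$ satisfies $\jump(A)\ge\Lambda(W)$.
\end{theorem}

\begin{proof}
Take an asymptotically harmonic sequence with values in $W$ and $\step(h)\to\Lambda(W)$. Choose $\sigma(u,v)=-\sigma(v,u)\in B_{X^*}$ with $\ip{\sigma(u,v)}{h(v)-h(u)}=\|h(v)-h(u)\|$, and define $M_n$ as in Lemma~\ref{lem:paths}. Then $\Lim\E(M_1-M_0)=\Lambda(W)$. Fix integers $D\ge3$ and $t,m\ge1$.

\emph{Step 1: a random labelled tree.}
Let $\T$ be the infinite $D$-regular tree, with graph distance $d_\T$. Subdivide each edge into $\ell:=2m-1$ edges, and run the tree-indexed Markov chain \citep{BP} on the subdivided tree. That is, a root receives a label from the stationary law, and the children of each vertex receive conditionally independent labels according to $P$. By reversibility, the law of the labelling does not depend on the root. It is therefore invariant under the automorphisms of $\T$, and the labels along any simple path form a piece of the stationary chain.

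For a vertex $a$ of $\T$, let $\xi_a\in V$ be its label and put $h_a:=h(\xi_a)$. For neighbors $a,b$ in $\T$, let $\sigma_{ab}$ be the value of $\sigma$ on the labels of the middle edge of the subdivided path from $a$ to $b$. Then $\sigma_{ba}=-\sigma_{ab}$. The labels on this path are distributed as $Z_{1-m},\dots,Z_m$, so
\begin{equation}\label{eq:edge}
\E\ip{\sigma_{ab}}{h_b-h_a}=\E(M_m-M_{1-m}).
\end{equation}

Define $e_a:=\max|\ip{\sigma_{ba}}{h_o-h_a}|$. The maximum runs over vertices $o$ with $d_\T(a,o)<t$ and neighbors $b$ of $a$ that do not lie on the path from $a$ to $o$. For each such pair the path from $b$ to $o$ passes through $a$. The corresponding term is thus distributed as $|M_{m+\ell d_\T(a,o)}-M_m|$. The number of pairs depends only on $D$ and $t$, so Lemma~\ref{lem:paths}(i) gives
\begin{equation}\label{eq:err}
\lim_{m\to\infty}\Lim\E e_a=0 .
\end{equation}

\emph{Step 2: a loss at each vertex.}
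For $v\in V$, let $r_a(v)\in[0,\infty]$ be the distance from $a$ to the set of vertices of $\T$ labelled $v$. Set $c_a(v):=D\min\{1,r_a(v)/t\}$ and
\[
\Lcal_a(f):=\min\Big\{\sum_{v\in V}p_vc_a(v):\ p\text{ a probability vector on }V,\ \sum_{v\in V}p_vh(v)=f\Big\},
\]
with $\Lcal_a=+\infty$ outside $\conv h(V)$. This loss is polyhedral, hence admissible, and $\min\Lcal_a=\Lcal_a(h_a)=0$. For neighbors $a,b$ we have $|c_a-c_b|\le D/t$, and so $d(\Lcal_a,\Lcal_b)\le D/t$.

Put $f_a:=A(\Lcal_a)$. This is a function of the finitely many labels within distance $t$ of $a$, and the construction commutes with the automorphisms of $\T$.

\emph{Step 3: most functionals at $a$ cannot distinguish $f_a$ from $h_a$.}
Since $\Lcal_a(f_a)\le1$, we can write $f_a=\sum_vp_vh(v)$ with mass at most $1/D$ on the states with $r_a(v)\ge t$. For every other state, $h(v)=h_o$ for some $o$ with $d_\T(a,o)<t$. At most one of the $D$ neighbors of $a$ lies on the path to such an $o$, so
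\[
\frac1D\sum_{b\sim a}|\ip{\sigma_{ba}}{h_o-h_a}|\le\frac2D+e_a .
\]
By convexity, $\frac1D\sum_{b\sim a}|\ip{\sigma_{ba}}{f_a-h_a}|\le4/D+e_a$. By invariance the $D$ terms have the same expectation. Hence, for every ordered pair of neighbors,
\begin{equation}\label{eq:pin}
\E|\ip{\sigma_{ab}}{f_a-h_a}|\le\frac4D+\E e_a .
\end{equation}

\emph{Step 4: conclusion.}
Apply \eqref{eq:pin} at both ends of an edge and use \eqref{eq:edge}:
\[
\omega_A(D/t)\ \ge\ \E\ip{\sigma_{ab}}{f_b-f_a}\ \ge\ \E(M_m-M_{1-m})-\frac8D-2\E e_a .
\]
Take $\Lim$, then let $m\to\infty$. By Lemma~\ref{lem:paths}(ii) and \eqref{eq:err}, $\omega_A(D/t)\ge\Lambda(W)-8/D$. Finally let $t\to\infty$, and then $D\to\infty$.
\end{proof}

The count in Step 3 is the familiar non-amenability argument for regular trees; compare \citep{Willett}. Lemma~\ref{lem:paths} is what makes it available inside an arbitrary convex set.

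\begin{remark}[Lipschitz losses and randomized solvers]
Hard constraints are not the cause. Replace $\Lcal_a$ by $\min_g\{\Lcal_a(g)/D+\|\cdot-g\|\}$. A $1/D$-minimizer of this loss lies within $1/D$ of $\{\Lcal_a\le1\}$. So any rule that returns $1/D$-minimizers of finite, convex, $1$-Lipschitz losses has jump at least $\Lambda(W)-10/D$. Randomization does not help either: on a polytope, the mean output is at least as accurate and as stable as the random output is in expectation.
\end{remark}

Learnability does not rule out this obstruction.

\begin{proposition}[A maximally unstable VC class]\label{prop:vc}
There is a class of $\{0,1\}$-valued functions of VC dimension at most $13$ whose closed convex hull $W$ in the supremum norm has $\Lambda(W)=\operatorname{diam}W=1$.
\end{proposition}

\begin{proof}
For $k\ge2$, let $G_k$ be a finite connected $k^2$-regular graph of girth greater than $10k$ \citep{ES}, with graph distance $d_k$. The inputs are the directed edges of all the $G_k$. For a vertex $o$ of $G_k$, let $f_o$ be the indicator of the directed edges $(a,b)$ of $G_k$ with $d_k(o,b)\le k$ and $d_k(o,b)<d_k(o,a)$.

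Take the simple random walk on $G_k$, and let $h(v):=\frac1k\sum_{j=0}^{k-1}\E[f_{Z_j}\mid Z_0=v]$. By telescoping, $\drift(h)\le1/k$. A walk of fewer than $k$ steps uses a given edge $\{a,b\}$ with probability at most $1/k$. If it starts at one endpoint and avoids the edge, then by the girth condition it stays closer to that endpoint. Hence $h(b)(a,b)\ge1-1/k$ and $h(a)(a,b)\le1/k$. Thus $\step(h)\ge1-2/k$, and $\Lambda(W)=1$.

Suppose that $n\ge1$ inputs $(a_i,b_i)$ are shattered. Some $f_{o_0}$ equals $1$ on all of them, so they lie in one $G_k$. Their endpoints, and all vertices $o$ that give a nonzero pattern, lie in the ball of radius $2k$ around $o_0$. This ball is an isometrically embedded tree. The subtree spanned by the $2n$ endpoints has at most $4n$ nodes (endpoints or branch vertices), joined by at most $4n$ segments.

Let $p$ be the vertex of this subtree nearest to $o$, and put $r:=d_k(o,p)$. If $p$ is a given node, the pattern of $f_o$ is determined by comparing $r$ with $n$ constants. If $p$ is at position $q$ in the interior of a given segment, it is determined by comparing $r+q$ and $r-q$ with $n$ constants. So $2^n\le1+4n(n+1)+4n(n+1)^2$, which fails for $n=14$.
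\end{proof}

\section{Stability via monotone regularization}

A map $T:W\to X^*$ is \emph{monotone} if $\ip{Tf-Tg}{f-g}\ge0$ for all $f,g\in W$. For $r>0$ put
\[
\rho_T(r):=\inf\{\ip{Tf-Tg}{f-g}:\ f,g\in W,\ \|f-g\|\ge r\}.
\]
The map is \emph{uniformly monotone} if $\rho_T(r)>0$ for all $r>0$. No continuity is required.

\begin{definition}[Regularized solutions]
A point $f\in W$ is a \emph{$T$-solution} for a proper convex loss $\Lcal$ if
\begin{equation}\label{eq:minty}
\Lcal(f)\le\Lcal(g)+\ip{Tg}{g-f}\qquad\text{for all }g\in W .
\end{equation}
\end{definition}

When $T$ is the gradient of a smooth convex penalty $\Rcal$, this says that $f$ minimizes $\Lcal+\Rcal$. A general monotone $T$ has no potential.

\begin{lemma}[Existence and stability of regularized solutions]\label{lem:minty}
Let $T:W\to\frac12B_{X^*}$ be monotone.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
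\item Every admissible $\Lcal$ has a $T$-solution $f$, and $\Lcal(f)\le\min\Lcal+1$.
\item If $f,f'$ are $T$-solutions for proper convex losses with $2d(\Lcal,\Lcal')<\rho_T(r)$, then $\|f-f'\|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $g$ with $\Lcal(g)<\infty$, the points $f$ that satisfy \eqref{eq:minty} for this $g$ form a weakly compact subset of $\{\Lcal\le\Lcal(g)+1\}$. It suffices to check the finite intersection property. Given such points $g_1,\dots,g_n$, put
\[
a_{ij}:=\Lcal(g_j)-\Lcal(g_i)+\ip{Tg_j}{g_j-g_i}.
\]
Monotonicity gives $a_{ij}+a_{ji}\ge0$, so $\sum_{i,j}q_iq_ja_{ij}\ge0$ for every probability vector $q$. By the minimax theorem there is a probability vector $p$ with $\sum_ip_ia_{ij}\ge0$ for all $j$. Then $f=\sum_ip_ig_i$ satisfies the $n$ inequalities.

(ii) Both losses are finite at $f$ and $f'$. Put $g_\tau:=f+\tau(f'-f)$, and let $0<\tau<1/2$. Test \eqref{eq:minty} for $\Lcal$ at $g_\tau$ and for $\Lcal'$ at $g_{1-\tau}$. By convexity,
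\[
\Lcal(f)-\Lcal(f')\le\ip{Tg_\tau}{f'-f},\qquad
\Lcal'(f')-\Lcal'(f)\le\ip{Tg_{1-\tau}}{f-f'} .
\]
Adding these and multiplying by $1-2\tau$ gives $\ip{Tg_{1-\tau}-Tg_\tau}{g_{1-\tau}-g_\tau}\le2d(\Lcal,\Lcal')<\rho_T(r)$. Hence $(1-2\tau)\|f-f'\|<r$. Let $\tau\downarrow0$.
\end{proof}

We now construct the regularizer. It must be exactly monotone at all distances, however small. In the dual problem this allows short jumps at arbitrarily high rates, which we handle by a change of time.

\begin{proposition}[Existence of a regularizer]\label{prop:operator}
There is a monotone $T:W\to\frac12B_{X^*}$ with $\rho_T(r)>0$ for every $r>\Lambda(W)$.
\end{proposition}

\begin{proof}
Fix $r>\Lambda(W)$, and call a pair $u,v\in W$ \emph{long} if $\|u-v\|\ge r$. We show that for some $\rho\in(0,1)$ there is $T_r:W\to B_{X^*}$ with
\begin{equation}\label{eq:system}
\ip{T_ru-T_rv}{u-v}\ge\rho\,\one_{\{u,v\text{ long}\}}\qquad\text{for all }u,v\in W .
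\end{equation}
Then $T:=\sum_{j\ge1}2^{-j-1}T_{\Lambda(W)+1/j}$ has the required properties.

Suppose that \eqref{eq:system} has no solution for a given $\rho$. By weak$^*$ compactness of $(B_{X^*})^W$, it has no solution on some finite set $V\subset W$. The vectors of differences between the two sides of \eqref{eq:system} on $V$ then form a compact convex set that misses the nonnegative orthant. Strict separation yields weights $c_{uv}=c_{vu}\ge0$ with
\[
\sum_{u\in V}\Big\|\sum_{v}c_{uv}(v-u)\Big\|
=\sup_{T_r}\sum_{\{u,v\}}c_{uv}\ip{T_ru-T_rv}{u-v}
<\rho\sum_{\{u,v\}\text{ long}}c_{uv}.
\]
Put $\beta_u:=\sum_{v:\,u,v\text{ long}}c_{uv}$. The right side is positive, so we may normalize $\sum_u\beta_u=1$. The left side is then at most $\rho$.

Let $\pi_u:=(1-\rho)\beta_u+\rho/|V|$. Let $(Y_\tau)$ be the continuous-time chain on $V$ with jump rates $q_{uv}:=(1-\rho)c_{uv}/\pi_u$, started from $\pi$. It is stationary and reversible. Long jumps occur at rate at most $1$ from every state, and at mean rate $1-\rho$. Write $P_\tau$ for the semigroup and $h:V\to W$ for the inclusion. The generator applied to $h$ has norm at most $\rho$ in $L^1(\pi;X)$, so
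\begin{equation}\label{eq:semigroup}
\sum_u\pi_u\|P_\tau h(u)-h(u)\|\le\tau\rho .
\end{equation}

Fix $t>0$, and let $\sigma(u,v)\in B_{X^*}$ be a norming functional for $v-u$. Let $N$ be the number of long jumps in $[0,t]$, and let $\Sigma$ be the sum of $\sigma(Y_{\tau-},Y_\tau)$ over these jumps. The Markov property and reversibility give
\begin{align*}
\E\ip{\Sigma}{Y_t-Y_0}
&=\int_0^t\sum_{(u,v)\text{ long}}\pi_uq_{uv}\,\ip{\sigma(u,v)}{P_{t-\tau}h(v)-P_\tau h(u)}\,d\tau\\
&\ge t(1-\rho)r-t^2\rho .
\end{align*}
The inequality uses \eqref{eq:semigroup} and the fact that both marginals of the weights $\pi_uq_{uv}$ on long pairs are at most $\pi$.

On the other hand, $\|\Sigma\|\le N$, and $N$ is stochastically dominated by a Poisson variable of mean $t$. So $\E(N-t)_+\le\sqrt t$, and
\[
\E\ip{\Sigma}{Y_t-Y_0}\le t\,\E\|Y_t-Y_0\|+2\sqrt t .
\]
Take $t=\rho^{-1/2}$. For the discrete-time chain with transition operator $P_t$ we obtain
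\[
\drift(h)\le\rho^{1/2},\qquad \step(h)\ge(1-\rho)r-\rho^{1/2}-2\rho^{1/4}.
\]
If this happened for arbitrarily small $\rho$, we would have $\Lambda(W)\ge r$, a contradiction.
\end{proof}

\begin{theorem}[Exact value of the intrinsic instability]\label{thm:main}
For every nonempty bounded closed convex subset $W$ of a Banach space,
\[
\min_{\text{selections }A}\jump(A)\;=\;\min_{\text{selectors }s}\jump(s)\;=\;\Lambda(W).
\]
Both minima are attained by $T$-solutions for a single bounded monotone operator $T$, which does not depend on the loss.
\end{theorem}

\begin{proof}
Take $T$ from Proposition~\ref{prop:operator}. By Lemma~\ref{lem:minty}, any choice of $T$-solutions is a selection with jump at most $\Lambda(W)$. By Theorem~\ref{thm:lower} it is optimal.

Now let $K\in\Kcal(W)$. We claim that the loss $\dist(\cdot,K)$ on $W$ has a $T$-solution in $K$. Given finitely many points of $W$, let $C\in\Kcal(W)$ be the convex hull of these points and $K$. Let $f$ be a $T$-solution for the admissible loss $\dist(\cdot,K)+\iota_C$. Testing \eqref{eq:minty} on $g\in K$ gives $\dist(f,K)\le\frac12\dist(f,K)$, so $f\in K$. Hence the weakly compact sets
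\[
\{f\in K:\ 0\le\dist(g,K)+\ip{Tg}{g-f}\},\qquad g\in W,
\]
have the finite intersection property, which proves the claim. Let $s(K)$ be a common point of these sets. Since $|\dist(\cdot,K)-\dist(\cdot,K')|\le d_H(K,K')$, Lemma~\ref{lem:minty}(ii) gives $\jump(s)\le\Lambda(W)$.

Conversely, let $s$ be any selector. Put $K_\Lcal:=\{\Lcal\le\min\Lcal+1\}$ and $A(\Lcal):=s(K_\Lcal)$. If $d(\Lcal,\Lcal')\le\delta$ and $f\in K_\Lcal$, then $\Lcal'(f)\le\min\Lcal'+1+2\delta$. Moving $f$ a fraction $2\delta/(1+2\delta)$ of the way to a minimizer of $\Lcal'$ brings it into $K_{\Lcal'}$. Thus $d_H(K_\Lcal,K_{\Lcal'})\le4\delta$, and $\jump(s)\ge\jump(A)\ge\Lambda(W)$.
\end{proof}

\begin{corollary}[Universality of monotone regularization]\label{cor:equiv}
The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item $W$ admits a stable selection.
\item For every metric space of datasets $\mathbb D$, every uniformly continuous correspondence $S:\mathbb D\to\Kcal(W)$ admits a uniformly continuous map $\Dcal\mapsto f_{\Dcal}\in S(\Dcal)$.
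\item $W$ carries a bounded uniformly monotone operator.
\item $\Lambda(W)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (ii) holds exactly when some selector has jump $0$: compose in one direction, and take $\mathbb D=\Kcal(W)$ in the other. So Theorem~\ref{thm:main} gives the equivalence of (i), (ii) and (iv). Proposition~\ref{prop:operator} gives (iv)$\Rightarrow$(iii). After scaling the operator, Lemma~\ref{lem:minty} gives (iii)$\Rightarrow$(i).
\end{proof}

\begin{remark}[A regularizer with no potential]
Let $W\subset C[0,1]$ consist of the nondecreasing functions with $f(0)=0$ and $f(1)=1$. It contains thresholds, so no penalty is stable. Put $\ip{Tf}{u}:=\int uf\,df$. Integration by parts and $d(f+g)\ge|d(f-g)|$ give
\[
\ip{Tf-Tg}{f-g}=\frac14\int(f-g)^2\,d(f+g)\ge\frac16\|f-g\|_\infty^3 .
\]
So $T$-solutions form a stable selection.
\end{remark}

\section{Tame geometry as a source of stability}

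For richer classes we know no formula for a regularizer, but the Liouville criterion can be checked directly.

Fix an o-minimal expansion of the real field \citep{vdD}. The real exponential field is one \citep{Wilkie}. In it, a neural network of fixed architecture with threshold, ReLU or sigmoid activations is a definable function of its weights and its input. A \emph{definable family} is the family of fibers of a definable set. We use two known facts.
\begin{enumerate}[label=(O\arabic*),leftmargin=30pt,itemsep=1pt]
\item\label{O1} The members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components \citep{vdD}.
\item\label{O2} A definable family $\Ccal$ has finite VC dimension \citep{Laskowski}. Hence for every $\eta>0$ there is $N=N(\Ccal,\eta)$ such that, for every finitely supported probability measure $\nu$, the family has an $\eta$-net of size at most $N$ for the pseudometric $\nu(C\triangle C')$ \citep{Haussler}.
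\end{enumerate}

For a signed measure $\mu$ and a family of sets $\Scal$, write $\|\mu\|_\Scal:=\sup_{S\in\Scal}|\mu(S)|$. The case $d=1$ of the next proposition is close in spirit to the absence of stationary probability measures for symmetric random walks by homeomorphisms of the line without a common fixed point \citep{DKNP}.

\begin{proposition}[Almost harmonic measures are almost invariant]\label{prop:tame}
Consider a sequence of chains and maps $\mu$ from their state spaces to the finitely supported probability measures on $\R^d$. Assume that it is asymptotically harmonic in $\ell_1(\R^d)$. Then, for every definable family $\Scal$ of subsets of $\R^d$,
\[
\gamma:=\Lim\E\|\mu(Z_1)-\mu(Z_0)\|_\Scal=0 .
\]
\end{proposition}

\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Write $\R^d=\R^{d-1}\times\R$, and let $\nu(v)$ be the marginal of $\mu(v)$ on $\R^{d-1}$. The maps $\nu$ are asymptotically harmonic too, so the induction hypothesis applies to them. For $S\subset\R^d$ and $C\subset\R^{d-1}$, write $S|C:=S\cap(C\times\R)$.

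\emph{Step 1: reduction to lower sets.}
Call $S$ a \emph{lower set} if each of its fibers over $\R^{d-1}$ is downward closed in $\R$. By \ref{O1}, the fibers of the members of $\Scal$ have boundedly many components. For $S\in\Scal$, let $S^j$ consist of the $j$th component of each fiber, when there is one. Let $S^{j+}$ be its fiberwise downward closure, and put $S^{j-}:=S^{j+}\setminus S^j$. The sets $S^{j\pm}$ form a definable family of lower sets, and $\one_S=\sum_j(\one_{S^{j+}}-\one_{S^{j-}})$. So we may assume that $\Scal$ consists of lower sets.

For states $u,v$, choose $S(u,v)=S(v,u)\in\Scal$ attaining $\|\mu(v)-\mu(u)\|_\Scal$. This is possible because the supports are finite.

Fix $D\ge2$. Given $S_1,\dots,S_D\in\Scal$, their fibers over any point are totally ordered by inclusion. Partition $\R^{d-1}$ into at most $D!$ \emph{cells}, according to the lexicographically first permutation that sorts these fibers. As $S_1,\dots,S_D$ vary, the cells form a definable family $\Ccal$.

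\emph{Step 2: a random star.}
Fix $m\ge1$. From a common stationary state $Z_0$, run $D$ conditionally independent trajectories $Z^1,\dots,Z^D$ of length $2m-1$. Put
\[
\mu_0:=\mu(Z_0),\qquad \mu_i:=\mu(Z^i_{2m-1}),\qquad S_i:=S(Z^i_{m-1},Z^i_m)\qquad(1\le i\le D),
\]
and let $\nu_0,\dots,\nu_D$ be the marginals of $\mu_0,\dots,\mu_D$. Apply Lemma~\ref{lem:paths}(ii) to the antisymmetric map $\sigma(u,v):=\sgn\big[(\mu(v)-\mu(u))(S(u,v))\big]\one_{S(u,v)}$. It gives
\begin{equation}\label{eq:diag}
\Lim\E|(\mu_i-\mu_0)(S_i)|\ge\gamma\qquad\text{for all }i\text{ and }m .
\end{equation}
Let $e$ be the largest of the quantities
\[
\|\nu_i-\nu_0\|_\Ccal\quad(1\le i\le D),\qquad
e_{ij}:=\sup_{C\in\Ccal}|(\mu_i-\mu_0)(S_j|C)|\quad(1\le i\ne j\le D).
\]
We claim that
\begin{equation}\label{eq:off}
\lim_{m\to\infty}\Lim\E e=0 .
\end{equation}

For fixed $m$, the induction hypothesis and the triangle inequality along $Z^i$ give $\Lim\E\|\nu_i-\nu_0\|_\Ccal=0$.

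To treat $e_{ij}$, follow $Z^j$ backwards from time $m$ to time $0$, and then follow $Z^i$. By reversibility this is a stationary trajectory $Z'_0,\dots,Z'_{3m-1}$, with
\[
S_j=S(Z'_0,Z'_1),\qquad\mu_0=\mu(Z'_m),\qquad\mu_i=\mu(Z'_{3m-1}).
\]
Fix $\eta>0$. By \ref{O2}, choose for each state $u$ an $\eta$-net $C_1(u),\dots,C_N(u)$ of $\Ccal$ for $\nu(u)$. Here $N$ depends neither on $m$ nor on the chain. Let $\Ccal'$ be the definable family of symmetric differences of members of $\Ccal$. Replacing $C$ by a nearby member of the net at $Z'_0$ gives
\[
e_{ij}\le\sum_{n=1}^N\big|(\mu_i-\mu_0)\big(S_j|C_n(Z'_0)\big)\big|
+2\eta+\|\nu_i-\nu(Z'_0)\|_{\Ccal'}+\|\nu_0-\nu(Z'_0)\|_{\Ccal'} .
\]
For fixed $m$, the last two terms vanish under $\Lim\E$ by the induction hypothesis. Each set $S_j|C_n(Z'_0)$ is a function of $(Z'_0,Z'_1)$. So by Lemma~\ref{lem:paths}(i), $\Lim\E$ of the sum tends to $0$ as $m\to\infty$. Since $\eta$ is arbitrary, \eqref{eq:off} follows.

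\emph{Step 3: nested sets leave little room.}
Let $C$ be a cell of $S_1,\dots,S_D$. Relabel, for this cell, so that $S_1|C\subset\dots\subset S_D|C$. Put $b_i:=\mu_0(S_i|C)$ for $1\le i\le D$, and $b_0:=0$, $b_{D+1}:=\nu_0(C)$. Compare $S_i|C$ with its two neighbors in the chain
\[
\emptyset\subset S_1|C\subset\dots\subset S_D|C\subset C\times\R .
\]
On both neighbors, $\mu_i$ and $\mu_0$ differ by at most $e$. Hence $b_{i-1}-e\le\mu_i(S_i|C)\le b_{i+1}+e$, and
\[
\sum_{i=1}^D|(\mu_i-\mu_0)(S_i|C)|\le\sum_{i=1}^D(b_{i+1}-b_{i-1}+e)\le2\nu_0(C)+De .
\]
Summing over the cells, $\sum_i|(\mu_i-\mu_0)(S_i)|\le2+D\cdot D!\,e$. With \eqref{eq:diag} and \eqref{eq:off} this yields $D\gamma\le2$. Since $D$ is arbitrary, $\gamma=0$.
\end{proof}

\begin{theorem}[Tame classes admit stable selections]\label{thm:tame}
Let $\Phi:\R^d\times\R^p\to[-1,1]$ be definable, and let $\Fcal:=\{\Phi(w,\cdot):w\in\R^d\}$. The closed convex hull $W$ of $\Fcal$ in $\ell_\infty(\R^p)$ satisfies $\Lambda(W)=0$. Hence it has all the properties of Corollary~\ref{cor:equiv}.
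\end{theorem}

\begin{proof}
For a finitely supported probability measure $\mu$, put $f_\mu:=\int\Phi(w,\cdot)\,d\mu(w)$. Let $\Scal$ be the definable family of the sets $\{w:\Phi(w,x)>r\}$. Integration over $r\in[-1,1]$ gives $\|f_\mu-f_{\mu'}\|_\infty\le2\|\mu-\mu'\|_\Scal$.

Take an asymptotically harmonic sequence with values in $W$ and $\step(h)\to\Lambda(W)$. After a vanishing perturbation, $h(v)=f_{\mu^0(v)}$ for finitely supported probability measures $\mu^0(v)$. Choose integers $n\to\infty$ along the sequence with $n\drift(h)\to0$, and set $\mu:=\frac1n\sum_{j=0}^{n-1}P^j\mu^0$. By telescoping, the drift of $\mu$ in $\ell_1$ is at most $2/n$. By \eqref{eq:drift}, $\E\|f_{\mu(Z_0)}-h(Z_0)\|_\infty\le n\drift(h)$. Proposition~\ref{prop:tame} now gives
\[
\Lambda(W)=\Lim\step(h)\le2\Lim\E\|\mu(Z_1)-\mu(Z_0)\|_\Scal=0 . \qedhere
\]
\end{proof}

Ordinary empirical risks on such a hull need not have weakly compact sublevel sets. They are covered by passing to pointwise limits.

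\begin{corollary}[Stable ERM over mixtures of a tame class]\label{cor:erm}
Let $\widehat W$ be the closure of $\conv\Fcal$ under pointwise convergence. There is a function $\omega$ with $\omega(0+)=0$ such that the following holds for every $\varepsilon>0$. To each convex, pointwise continuous loss $\Lcal:\widehat W\to\R$ one can assign an $\varepsilon$-minimizer $f_\Lcal\in\widehat W$ so that
\[
\sup_{x\in\R^p}|f_\Lcal(x)-f_{\Lcal'}(x)|\le\omega\big(d(\Lcal,\Lcal')/\varepsilon\big).
\]
This covers every empirical risk $\frac1n\sum_i\ell(f(x_i),y_i)$ with $\ell$ convex and continuous in its first argument.
\end{corollary}

\begin{proof}
Let $A$ be a stable selection on $W$, and put $\omega:=\omega_A$. The polytopes $\Pi\subset\conv\Fcal$ are directed by inclusion; fix an ultrafilter containing all tails of this directed set. Since $\widehat W$ is pointwise compact, we may define $f_\Lcal$ as the pointwise limit of $A(\Lcal/\varepsilon+\iota_\Pi)$ along the ultrafilter. Continuity of $\Lcal$ gives $\Lcal(f_\Lcal)\le\inf_{\conv\Fcal}\Lcal+\varepsilon=\min_{\widehat W}\Lcal+\varepsilon$. The stability bound holds for each $\Pi$ and passes to pointwise limits.
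\end{proof}

A single clipped ReLU unit with unrestricted weights already contains thresholds. For any tame class that includes these units, every penalized selection therefore has jump at least $1/4$. By Theorem~\ref{thm:tame}, none of this instability is intrinsic.

\begin{remark}[Nonconvex objectives]
Let $J$ be an arbitrary objective on a finite set of weights $\Theta\subset\R^d$. Apply a stable selection to $\Lcal_J/\varepsilon$, where $\Lcal_J(f):=\min\{\int J\,d\mu:f_\mu=f\}$ and $\mu$ runs over probability measures on $\Theta$. This gives a random weight vector whose expected suboptimality is at most $\varepsilon$. When $J$ is replaced by $J'$, its mean prediction changes by at most $\omega(\|J-J'\|_\infty/\varepsilon)$ at every input. The function $\omega$ does not depend on $\Theta$.
\end{remark}

\section{Conclusion}

The instability of convex ERM on a bounded hypothesis set splits exactly into two parts. The Liouville defect $\Lambda(W)$ is forced on every solver, and any excess is due to the solver and is removed by monotone regularization. There are three regimes: super weakly compact sets, where a penalty suffices; sets such as the convex hulls of neural networks, where stable solvers exist but none is penalized; and sets with $\Lambda(W)>0$, where stable solution sets need not have stable selections. These results concern the limit of vanishing perturbations. They do not give optimal rates, and the general regularizer is obtained non-constructively. Finding explicit regularizers and polynomial moduli for semialgebraic classes remains open.

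\end{document}
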